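# The Convergence Exponent of Natural Policy Gradient for Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the uncertainty set determines the speed of natural policy gradient with a constant step size in robust Markov decision processes. Without uncertainty, $O(1/\varepsilon)$ iterations suffice for any number of states. The known robust analogue needs a domination assumption that restricts the radius to $O(1-\gamma)$ and excludes KL and $\chi^2$ balls. For an arbitrary family of uncertainty sets, we characterize the exponent $p^\star$ in the dimension-free iteration complexity $\varepsilon^{-p^\star}$. First, $p^\star=1$ if and only if $\gamma$ times the Shtarkov sum of the family is at most one, so domination is essentially necessary for the classical rate. Second, $p^\star=\Theta(1+\mathsf H^2/(1-\gamma))$ with universal constants, where $\mathsf H$ is the Hellinger diameter. Third, we find the leading constant for small symmetric sets. For double sampling with radius $\delta$,
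$$p^\star=(1+O(\delta))\Big(1+\frac{2\delta^2}{3\log(1/\gamma)}\Big),$$
uniformly in $\gamma$. The upper bounds hold for the last iterate and tolerate critic error. At every fixed double-sampling, KL or $\chi^2$ radius, the method can need exponentially many iterations on a two-action problem with $O(1/(1-\gamma))$ states.

## 1 Introduction

A robust Markov decision process (RMDP) evaluates a policy under the least favorable transition kernel in an uncertainty set [2, 3]. It is a standard model of the discrepancy between a simulator and the system on which a policy is deployed. For large problems, natural policy gradient [4] is an attractive solver. In an ordinary MDP, it converges at rate $O(1/T)$ with a constant step size, and the bound involves neither the number of states nor a distribution mismatch coefficient [5].

Zhou et al. [1] brought this guarantee to robust reinforcement learning. They introduced the double-sampling (DS) uncertainty set and a robust natural actor-critic algorithm. Geometrically growing step sizes give linear convergence [1, 7], but constant step sizes are the ones favored in practice and used for general policy classes in [1]. Their constant-step analysis relies on the *domination assumption* of Tamar et al. [6]:
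$$\gamma\,q(s')\le\beta\,p^\circ_{s,a}(s')\quad\text{for all } s,a,s' \text{ and } q\in\mathcal P_{s,a},\ \text{for some }\beta<1,\tag{1}$$
where $p^\circ$ is the nominal kernel. Later work uses it as well [8].

This assumption is restrictive. For DS with two samples, it holds for all nominal kernels only if $\delta\le(1-\gamma)/(2\gamma)$. At $\gamma=0.99$ this is about $0.005$, whereas the experiments in [1] use $\delta=1/6$. For KL and $\chi^2$ balls, no positive radius guarantees it. Zhou et al. regard (1) as unnecessary and leave its role open.

The obstacle is that the worst-case kernel changes with the policy. The usual proof averages a regret bound over one fixed state distribution, and no such distribution is available. We determine how much this costs, as a function of the uncertainty set.

**Summary of Contributions:** $(i)$ We find the exact threshold for the classical rate (Theorem 1). Apart from the boundary case $\beta=1$ and the choice of reference kernel, it is condition (1). For KL and $\chi^2$ balls, the $1/T$ rate fails at every radius and every discount factor.

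$(ii)$ We determine the exponent of every family up to universal constants (Theorem 2). The exponent stays bounded as $\gamma\to1$ exactly when the Hellinger diameter is $O(\sqrt{1-\gamma})$. For DS, this extends polynomial guarantees from radius $O(1-\gamma)$ to radius $O(\sqrt{1-\gamma})$. At a fixed radius, the running time can be exponential in the horizon (Theorem 4).

$(iii)$ We obtain the sharp leading constant for small symmetric sets, including DS, and for small KL balls at long horizons (Theorem 3 and Corollary 1).

The upper bounds come from a majorization argument (Section 5). The lower bounds come from travelling fronts in optimal stopping problems (Section 6). Proofs are in Appendices A–D, and Appendix E discusses related work and the origin of our tools.

## 2 Preliminaries

**Notations:** We write $[K]=\{1,\dots,K\}$ and $\Delta_{\mathcal X}$ for the distributions on a finite set $\mathcal X$. Products, powers and inequalities of vectors are coordinatewise. Logarithms are natural.

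**Robust MDP:** An RMDP has finite state and action spaces $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an $(s,a)$-rectangular uncertainty set with nonempty compact factors $\mathcal P_{s,a}\subseteq\Delta_{\mathcal S}$. We normalize values to lie in $[0,1]$. The robust value $V^\pi$ is then the fixed point of
$$(\mathcal T^\pi V)(s)=\sum_a\pi(a|s)\Big[(1-\gamma)r(s,a)+\gamma\min_{q\in\mathcal P_{s,a}}q^\top V\Big],$$
and $Q^\pi(s,a)$ is the bracket evaluated at $V^\pi$. The operator $\mathcal T^\pi$ is monotone, concave and a $\gamma$-contraction. Some deterministic policy $\pi^*$ attains the optimal value $V^*$ at all states [2, 3].

**Robust natural actor:** Starting from the uniform policy $\pi^0$, the actor with step size $\eta>0$ computes
$$\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp\big(\eta\,\hat Q^t(s,a)\big),\qquad\|\hat Q^t-Q^{\pi^t}\|_\infty\le\epsilon.\tag{2}$$
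When $\hat Q^t$ is linear in the policy features, this is the RQNPG update of [1], with step size $(1-\gamma)\eta$ in their normalization. The number $\epsilon$ covers both sampling and approximation error. The actor is *exact* if $\epsilon=0$. We abbreviate $V^t=V^{\pi^t}$, $Q^t=Q^{\pi^t}$ and $B=1+\eta^{-1}\log|\mathcal A|$.

## 3 Families of Uncertainty Sets

A dimension-free guarantee concerns all RMDPs built from one kind of uncertainty set. We formalize this by letting the adversary control the law of a disturbance that determines the next state.

**Definition 1.** A *family* $\mathfrak U$ is a nonempty collection of nonempty compact sets $U\subseteq\Delta_{[K]}$, where $K$ may depend on $U$. An RMDP has *type* $\mathfrak U$ if each $\mathcal P_{s,a}$ is the image of some $U\in\mathfrak U$ under some map $[K]\to\mathcal S$.

**Definition 2.** The *convergence exponent* $p^\star(\mathfrak U,\gamma)$ is the infimum of all $p\ge1$ with the following property. For every $\eta$ and $|\mathcal A|$ there is a constant $C$ such that the exact actor satisfies $\|V^*-V^T\|_\infty\le C\,T^{-1/p}$ for all $T\ge1$, on every RMDP of type $\mathfrak U$ with $|\mathcal A|$ actions and discount factor $\gamma$.

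Every rectangular RMDP has type $\{\mathcal P_{s,a}\}$, so our upper bounds apply to all of them. The lower bounds use deterministic transitions, which Definition 1 leaves unperturbed. They do not cover models such as global $R$-contamination [9], in which every transition can be redirected to any state.

### 3.1 Measures of Size

The *Shtarkov sum* [10], squared *Hellinger diameter* and *capacity* of a family are
$$\mathsf S=\sup_{U}\sum_{\omega}\max_{q\in U}q(\omega),\qquad \mathsf H^2=\sup_U\max_{q,q'\in U}\big\|\sqrt q-\sqrt{q'}\big\|_2^2,\qquad \mathsf C=\sup_U\min_{\mu}\max_{q\in U}\mathrm{KL}(q,\mu).$$
For $\beta<1$, we have $\gamma\mathsf S\le\beta$ exactly when every $U$ satisfies (1) for some reference distribution. One may take that distribution proportional to $\max_{q\in U}q(\omega)$.

A family is *$\varrho$-symmetric* if every $U$ has the form $\{\mu(1+\xi):\xi\in\Xi\}$, where $\mu$ is a distribution, $\Xi=-\Xi$, and $\|\xi\|_\infty\le\varrho$ on $\Xi$. We then set $\chi^2=\sup_U\sup_{\xi\in\Xi}\mu^\top\xi^2$.

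A family *biases a coin by $\delta$* if some $U$ contains $q,q'$ with $q(E)\ge\frac{1+\delta}2$ and $q'(E)\le\frac{1-\delta}2$ for some event $E$.

### 3.2 Double-Sampling and Divergence Sets

In the two-sample DS model of [1], two outcomes are drawn independently from the nominal distribution $\mu$. The adversary sees both and keeps the first with a probability of its choice in $[\frac12-\delta,\frac12+\delta]$, where $0<\delta\le\frac12$. The DS set consists of all resulting laws. Let $\mathrm{DS}_\delta$ be the family of these sets over all $\mu$. Define $\mathrm{KL}_R$ and $\mathrm{CS}_R$ in the same way from the KL and $\chi^2$ balls of radius $R>0$ around $\mu$.

**Proposition 1.** *For each of these three families, the RMDPs of that type are exactly those with the corresponding set around some nominal kernel. Moreover:*

1. *$\mathrm{DS}_\delta$ has $\mathsf S=1+2\delta$ and $\delta^2\le\mathsf H^2\le16\delta^2/3$. It is $2\delta$-symmetric with $\chi^2=4\delta^2/3$, and it biases a coin by $\delta$.*
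2. *$\mathrm{KL}_R$ and $\mathrm{CS}_R$ have $\mathsf S=\infty$ and $\mathsf C\le R$. For $R\le1$, they bias a coin by $\sqrt R$ and have $R\le\mathsf H^2\le4R$.*

## 4 Convergence Exponent of the Robust Natural Actor

We first identify when robustness leaves the classical exponent unchanged.

**Theorem 1 (Exact threshold).** *For every family and every $\gamma$,*
$$p^\star(\mathfrak U,\gamma)=1\iff\gamma\mathsf S\le1.$$

Sufficiency of $\gamma\mathsf S<1$ is in essence the argument of [1]. Necessity shows that their DS radius $(1-\gamma)/(2\gamma)$ is exactly where the $1/T$ rate ends. Above the threshold, a different measure of size takes over.

**Theorem 2 (Hellinger law).** *For every family and every $\gamma$,*
$$\max\Big\{1,\frac{\mathsf H^2}{4400(1-\gamma)}\Big\}\le p^\star(\mathfrak U,\gamma)\le p_{\mathsf H}:=4+\frac{28\,\mathsf H^2}{1-\gamma}.$$
*More precisely, on every RMDP of type $\mathfrak U$, the iterates (2) satisfy*
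$$\|V^*-V^T\|_\infty\le\frac{3B}{(1-\gamma)\,T^{1/p_{\mathsf H}}}+\frac{18\,\epsilon\,(1+\log T)}{(1-\gamma)^2}.$$

When $\mathsf H^2=O(1-\gamma)$, the iteration complexity is therefore polynomial in the horizon and the accuracy, without domination or a mismatch coefficient. The bound is pathwise, so it applies to a stochastic critic on any event where its errors are at most $\epsilon$.

For small symmetric sets, the upper and lower bounds have the same leading constant.

**Theorem 3 (Sharp exponent).** *There is a universal constant $C$ such that, for every $\varrho$-symmetric family with $0<\varrho<1/2$ and every $\gamma$,*
$$(1-C\varrho)\,\bar p\le p^\star(\mathfrak U,\gamma)\le\frac{\bar p}{1-2\varrho},\qquad\bar p:=1+\frac{\chi^2}{2\log(1/\gamma)}.$$
*For an arbitrary family, $\limsup_{\gamma\to1}(1-\gamma)\,p^\star(\mathfrak U,\gamma)\le\mathsf C$.*

**Corollary 1.** *As $\delta\to0$, uniformly in $\gamma$,*
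$$p^\star(\mathrm{DS}_\delta,\gamma)=(1+O(\delta))\Big(1+\frac{2\delta^2}{3\log(1/\gamma)}\Big).$$
*As $R\to0$, both the lower and upper limits of $(1-\gamma)\,p^\star(\mathrm{KL}_R,\gamma)$ at $\gamma\to1$ equal $R\,(1+O(\sqrt R))$.*

The slowdown already occurs at constant accuracy on small instances.

**Theorem 4 (Exponential time).** *Suppose $\mathfrak U$ biases a coin by $\delta$, and $1-\gamma\le\delta/24$. There is an RMDP of type $\mathfrak U$ with two actions and at most $\delta/(4(1-\gamma))$ states with the following property. For every $\eta$, the exact actor has $V^*(s)-V^t(s)\ge1/4$ on half of the states whenever*
$$t<\frac{\log2}{(1-\gamma)\eta}\Big[\exp\Big(\frac{\delta^2}{1152(1-\gamma)}\Big)-1\Big].$$

The uniform initial distribution has mismatch coefficient at most $|\mathcal S|$. Allowing polynomial dependence on that coefficient or on $|\mathcal S|$ therefore does not restore a polynomial bound. Exact iterates improve monotonically (Lemma 3), so all our lower bounds also hold for the best iterate and for the average value.

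## 5 Upper Bounds by Majorization

All our upper bounds follow from one criterion on a single transition.

**Proposition 2.** *Let $p\ge1$ and $a_1,a_2\ge0$. Suppose that for each $U\in\mathfrak U$ there is a distribution $\mu$ with*
$$\gamma^p(q^\top f)^p\le a_1\,\mu^\top f^p+a_2\|f\|_\infty^p\qquad\text{for all }q\in U,\ f\ge0.\tag{3}$$
*Let $\vartheta\in(0,1)$ and $\beta=(a_1+a_2/\vartheta)^{1/p}$. If $a_2=0$, we also allow $\vartheta=0$ and $\beta=a_1^{1/p}$. If $\beta<1$, then on every RMDP of type $\mathfrak U$,*
$$\|V^*-V^T\|_\infty\le\frac1{1-\beta}\Big[B\,T^{-(1-\vartheta)/p}+\frac{6\epsilon(1+\log T)}{1-\gamma}\Big].$$

The regret bound at a state compares partial sums of its optimality gaps with partial sums at its successors. Using only the full sum requires (3) with $p=1$ and $a_2=0$, which is domination. The gaps decrease in time, however, so the partial sums together give a majorization. This transfers every $\ell_p$ norm in time at no cost.

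## 6 Lower Bounds by Travelling Fronts

A *stopping RMDP* has a set $\mathcal X$ of decision states, each with $N$ identical *stop* actions and one *continue* action.

- Stopping at $x$ earns $1-h(x)$, where $h(x)\in[0,1]$. It leads to an absorbing state that earns $1-h(x)$ under every action.
- Continuing earns $1$ and leads to a decision state determined by $L$ successive disturbances. For $L>1$, intermediate states record the disturbances, and all their actions are identical and earn $1$.

Always continuing is optimal, so $V^*=1$ on $\mathcal X$. Let $v^t=1-V^t$ be the gap on $\mathcal X$, and let $(\mathcal Cv)(x)$ be $\gamma^L$ times the largest expectation of $v$ at the next decision state that the adversary can achieve. For the exact actor, the stopping probability $\phi^t$ satisfies
$$v^t=\phi^th+(1-\phi^t)\,\mathcal Cv^t,\qquad\log\frac{\phi^t}{1-\phi^t}=\log N+\eta\sum_{i<t}(\mathcal Cv^i-h).\tag{4}$$
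Since $\mathcal C$ is a monotone contraction, we have the comparison principle
$$b\le\phi^th+(1-\phi^t)\,\mathcal Cb\quad\Longrightarrow\quad b\le v^t.\tag{5}$$

We place the states on a line with $h$ decreasing. The actor learns to continue from left to right, so a front separates the states that have learned from those that still stop. The adversary pushes toward the front from both sides. Ahead of the front, this makes continuing look worse than stopping, and evidence for the wrong action accumulates in (4). Behind the front, it keeps the gap large, so that this evidence is erased slowly.

The next lemma converts a self-similar front into a lower bound. Given $U\in\mathfrak U$ and displacements $\zeta\in\mathbb R^K$, put
$$(\mathcal Kf)(x)=\gamma\max_{q\in U}\sum_\omega q(\omega)f(x-\zeta_\omega).$$

**Lemma 1 (Front lemma).** *Let $\theta\in(0,1)$. Suppose a Borel function $b:\mathbb R\to[0,1]$ satisfies:*

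1. *$b(x)=e^{-\theta x}$ for $x\ge0$;*
2. *$b\le\mathcal Kb$ on $(-\infty,0)$, and $b(x)\to0$ as $x\to-\infty$;*
3. *$\int_0^\infty e^{-(1-\theta)x}(\mathcal Kb-b)(x)\,dx>0$.*

*Then $p^\star(\mathfrak U,\gamma)\ge1/\theta$.*

Its instances work for every $\eta$. They have $O(\log T)$ states and a number of actions that is large but independent of $T$. The following explicit version loses constants but needs only two actions.

**Lemma 2 (Two-action chain).** *Let $\delta\in(0,1]$, $L\ge1$ and $d=1-\gamma^L\le\delta/24$. Suppose some $U\in\mathfrak U$ contains $q,q'$ with $q^{\otimes L}(E)\ge\frac{1+\delta}2$ and $q'^{\otimes L}(E)\le\frac{1-\delta}2$ for some event $E$. Put $\lambda=1-3d/\delta$. For every $n\ge1$, there is a two-action stopping RMDP of type $\mathfrak U$ with $\mathcal X=\{0,\dots,n\}$ such that*
$$\min_jv^t(j)\ge\tfrac12\lambda^{2n},\quad v^t(n)\ge\tfrac12\lambda^n\qquad\text{whenever}\quad\eta t<\tau_n:=\frac{\log2}{d}\Big[\big(1+\tfrac\delta{63}\big)^n-1\Big].$$
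*Consequently, $p^\star(\mathfrak U,\gamma)\ge\delta^2/(220d)$.*

## 7 Conclusion and Future Works

The constant-step robust natural actor has two transitions. It loses the classical rate when domination fails, at DS radius of order $1-\gamma$. Its exponent becomes unbounded much later, beyond radius of order $\sqrt{1-\gamma}$. These are properties of the constant-step update and do not limit methods with rapidly growing step sizes.

Three questions remain open. We do not know the exact exponent at large radii, or whether the capacity bound is asymptotically attained by small sets that are not symmetric. Our critic error is also measured in the supremum norm, and it would be useful to have Theorem 2 under the weighted error norms of [1].

## Appendix A. Discussions on Uncertainty Sets

**Proof of Proposition 1.** Let $F:[K]\to\mathcal S$, and let $\mu'$ be the image of $\mu$. By data processing, the image of a divergence ball around $\mu$ lies in the ball around $\mu'$. Conversely, any $q'$ in the latter ball lifts to $\mu(\omega)q'(F\omega)/\mu'(F\omega)$ with the same divergence. For DS, a selection rule on states lifts to one on disturbances. A rule on disturbances descends by taking its conditional expectation given the two states. This proves the first assertion.

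*Double sampling.* Let $\alpha(\omega,\omega')$ be the probability of keeping the first sample. The selected outcome has law $\mu(1+\xi)$, where
$$\xi(\omega)=\sum_{\omega'}\mu(\omega')k(\omega,\omega'),\qquad k(\omega,\omega')=\alpha(\omega,\omega')-\alpha(\omega',\omega).$$
Here $k$ ranges over all antisymmetric functions bounded by $2\delta$. Hence the family is $2\delta$-symmetric and $\mathsf S\le1+2\delta$. By antisymmetry, for independent $\omega,\omega'\sim\mu$,
$$\mathbb E\xi^2=\tfrac12\mathbb E\big[(\xi(\omega)-\xi(\omega'))k(\omega,\omega')\big]\le\delta\,\mathbb E|\xi(\omega)-\xi(\omega')|\le\tfrac{2\delta}{\sqrt3}(\mathbb E\xi^2)^{1/2}.$$
The last step is Glasser's inequality [11]. It follows from Cauchy–Schwarz, because the mean absolute difference equals $2\int_0^1(2u-1)G(u)\,du$ for the quantile function $G$ of $\xi$. Thus $\chi^2\le4\delta^2/3$.

Now take $\mu$ uniform on $[K]$ and $k=2\delta\,\mathrm{sign}(\omega-\omega')$. Then $\xi(\omega)=2\delta(2\omega-K-1)/K$. Permuting the outcomes and letting $K\to\infty$ gives $\chi^2=4\delta^2/3$ and $\mathsf S=1+2\delta$. The case $K=2$ gives the two coins $(\frac{1\pm\delta}2,\frac{1\mp\delta}2)$, whose squared Hellinger distance is $2(1-\sqrt{1-\delta^2})\ge\delta^2$.

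The upper bounds on $\mathsf H^2$, for all three families, follow from the triangle inequality and
$$\|\sqrt q-\sqrt\mu\|_2^2\le\mathrm{KL}(q,\mu)\le\sum_\omega(q(\omega)-\mu(\omega))^2/\mu(\omega).$$

*Divergence balls.* The last display gives $\mathsf C\le R$. The coins above have $\chi^2$ divergence $\delta^2$ from the fair coin, so we may take $\delta=\sqrt R$. Finally, multiply one atom of the uniform law on $[K]$ by $M$ and reduce the others equally. This has $\chi^2$ divergence $(M-1)^2/(K-1)$, which tends to zero as $K\to\infty$. So $\mathsf S\ge M$ for every $M$. ∎

## Appendix B. Upper Bound Analysis

Put $\epsilon_1=2\epsilon/(1-\gamma)$. Inner products below are over actions at a fixed state.

**Lemma 3 (Approximate monotonicity).** *For all $t\ge0$ and $k\ge1$, we have $V^{t+k}\ge V^t-\epsilon_1(1+\log k)$.*

**Proof.** Let $Z_i=\langle\pi^i,e^{\eta\hat Q^i}\rangle$. With sums over $t\le i<t+k$, the update and Jensen's inequality give
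$$\eta\Big\langle\pi^{t+k},\sum_i\hat Q^i\Big\rangle=\sum_i\log Z_i+\mathrm{KL}(\pi^{t+k},\pi^t)\ge\eta\sum_i\langle\pi^i,\hat Q^i\rangle.$$
Let $\bar V_k$ and $\bar Q_k$ be the averages of $V^i$ and $Q^i$ over this window. By concavity and the last display,
$$\mathcal T^{\pi^{t+k}}\bar V_k\ge\langle\pi^{t+k},\bar Q_k\rangle\ge\bar V_k-2\epsilon.$$
Iterating the operator yields $V^{t+k}\ge\bar V_k-\epsilon_1$, and hence $\bar V_{k+1}\ge\bar V_k-\epsilon_1/(k+1)$. Since $\bar V_1=V^t$, we obtain $V^{t+k}\ge V^t-\epsilon_1\sum_{j\le k}1/j$. ∎

**Proof of Proposition 2.** Let $\epsilon_T=\epsilon_1(1+\log T)$ and $D_t=\min_{0\le i\le t}(V^*-V^i)$. By Lemma 3,
$$D_t\le V^*-V^t\le D_t+\epsilon_T\qquad(t\le T).\tag{6}$$

*Step 1: partial sums.* Fix $s$, and let $a^*=\pi^*(s)$. Since $\log Z_t=\eta\langle\pi^{t+1},\hat Q^t\rangle-\mathrm{KL}(\pi^{t+1},\pi^t)$,
$$\eta\big(\hat Q^t(s,a^*)-\langle\pi^{t+1},\hat Q^t\rangle\big)\le\log\pi^{t+1}(a^*|s)-\log\pi^t(a^*|s).$$
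The sum of the right side over $t<n$ is at most $\log|\mathcal A|$. Lemma 3 with $k=1$ gives $V^{t+1}(s)\ge\langle\pi^{t+1},Q^t\rangle-\gamma\epsilon_1$. Define $M_t(s)=\gamma\max_{q\in\mathcal P_{s,a^*}}q^\top D_t$. By (6),
$$V^*(s)-Q^t(s,a^*)\le M_t(s)+\epsilon_T.$$
Combine these three bounds, using $2\epsilon+\gamma\epsilon_1=\epsilon_1\le\epsilon_T$ and $0\le M_t\le1$. For all $n\le T$,
$$\sum_{t=1}^nD_t(s)\le\sum_{t=1}^ny_t,\qquad y_t:=M_t(s)+2\epsilon_T+B\,\mathbf 1\{t=1\}.$$

*Step 2: majorization.* The sequence $x_t=D_t(s)$ is nonnegative and nonincreasing. Summation by parts therefore gives $\sum_{t\le n}x_t^p\le\sum_{t\le n}x_t^{p-1}y_t$. By Hölder's inequality, $\sum_{t\le n}x_t^p\le\sum_{t\le n}y_t^p$. Thus $\|x\|_\star\le\|y\|_\star$ for the norm
$$\|x\|_\star=\max_{1\le n\le T}\Big(n^{-\vartheta}\sum_{t=1}^n|x_t|^p\Big)^{1/p}.$$

*Step 3: contraction.* Let $\Gamma=\max_s\|D_\cdot(s)\|_\star$. Monotonicity in $t$ gives $\|D_t\|_\infty^p\le\Gamma^pt^{\vartheta-1}$. By (3),
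$$\sum_{t=1}^nM_t(s)^p\le a_1\Gamma^pn^\vartheta+a_2\Gamma^p\sum_{t=1}^nt^{\vartheta-1}\le\beta^p\Gamma^pn^\vartheta.$$
Step 2 and the triangle inequality now give $\Gamma\le\beta\Gamma+2\epsilon_TT^{(1-\vartheta)/p}+B$. The claim follows from $\|D_T\|_\infty\le\Gamma T^{-(1-\vartheta)/p}$ and (6). ∎

## Appendix C. Lower Bound Analysis

### C.1 Self-Similar Fronts

**Proof of Lemma 1.** *Step 1: regularizing the profile.* Take $\kappa\in(0,1)$ and put $c=1/(1+(1-\gamma)\kappa)$. Let $b_\kappa$ equal $b$ on $[0,\infty)$ and $(b-\kappa)_+$ elsewhere. Then $\mathcal Kb_\kappa\ge\mathcal Kb-\gamma\kappa$. At any $x<0$ with $b_\kappa(x)>0$, this gives $\mathcal Kb_\kappa\ge b_\kappa+(1-\gamma)\kappa$. Since $b_\kappa\le1$, we have $b_\kappa\le c\,\mathcal Kb_\kappa$ on $(-\infty,0)$. Define
$$g(x)=(1-\kappa)\sup_{y\ge0}e^{-\theta y}b_\kappa(x-y).$$
This function has the following properties:

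- $e^{\theta x}g(x)$ is nondecreasing and equals $1-\kappa$ for $x\ge0$.
- $g$ vanishes on $(-\infty,-X_0]$ for some $X_0\ge0$.
- $g\le c\,\mathcal Kg$ on $(-\infty,0)$, because $\mathcal K$ is monotone, positively homogeneous and commutes with translations.

Let $G(x)=c\,e^{\theta x}\mathcal Kg(x)-1$. It is nondecreasing and at most $e^{W}$, where $W=\|\zeta\|_\infty$. Since $\mathcal Kg\ge(1-\kappa)(\mathcal Kb-\kappa)$, hypothesis 3 lets us fix $\kappa$ so small that $\int_0^\infty e^{-x}G(x)\,dx>0$. Monotonicity of $G$ then implies
$$\int_y^\infty e^{-x}G(x)\,dx\ge0\qquad\text{for all }y\ge0.\tag{7}$$

*Step 2: the instance.* Put $u_t=e^{X_0}+\eta t$. Choose a grid $\varpi\mathbb Z$ with $\varpi>0$ and $e^{-\theta\varpi}\ge c$. Given $T$, let $X$ be the smallest grid point that is at least $\log u_T$. The decision states are the grid points in $[0,X]$, with
$$h(x)=e^{-\theta x},\qquad L=1,\qquad N=\lceil\kappa^{-1}\exp(u_0e^W)\rceil.$$
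Continuing from $x$ leads to $x-\zeta_\omega$, rounded up to the grid and clipped to $[0,X]$.

For $t\le T$ and real $x$, let $g_t(x)=u_t^{-\theta}g(x-\log u_t)$. This function vanishes for $x<0$ and decreases for $x\ge X$, so clipping cannot reduce it. Rounding up multiplies it by at least $c$. Hence, at every decision state,
$$\mathcal Cg_t(x)\ge c\,u_t^{-\theta}\mathcal Kg(x-\log u_t)=h(x)\big(1+G(x-\log u_t)\big).\tag{8}$$

*Step 3: induction.* We show that $v^t\ge g_t$ for $t\le T$. Assume this for all earlier times, and first consider $x\ge\log u_t$. The function $u\mapsto G(x-\log u)$ is nonincreasing, so (4) and (8) give
$$\log\frac{\phi^t(x)}{1-\phi^t(x)}\ge\log N+h(x)\int_{u_0}^{u_t}G(x-\log u)\,du.$$
The integral over $(0,u_t)$ is nonnegative by (7), after substituting $y=x-\log u$. The integral over $(0,u_0)$ is at most $u_0e^W$. The log-odds are therefore at least $\log(1/\kappa)$, and
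$$\phi^t(x)h(x)\ge(1-\kappa)h(x)=g_t(x).$$
For $x<\log u_t$, both $h(x)$ and $\mathcal Cg_t(x)$ are at least $g_t(x)$. So (5) gives $v^t\ge g_t$.

In particular, $v^T(X)\ge(1-\kappa)c\,(u_0+\eta T)^{-\theta}$. Since $N$ does not depend on $T$, this proves $p^\star\ge1/\theta$. ∎

### C.2 An Asymptotically Optimal Front

**Lemma 4.** *Suppose some $U\in\mathfrak U$ contains $\mu(1+\xi)$ and $\mu(1-\xi)$, where $\|\xi\|_\infty\le\varrho$. Then, for a universal constant $C$,*
$$p^\star(\mathfrak U,\gamma)\ge(1-C\varrho)\,p_0,\qquad p_0:=1+\frac{\mu^\top\xi^2}{2\log(1/\gamma)}.$$

**Proof.** We may assume $p_0>1$. Expectations are under $\mu$ unless stated otherwise, and implied constants are universal. For $p\in(1,p_0)$, set
$$\theta=\frac1p,\quad\alpha=1-\theta,\quad Y=\frac\xi\alpha,\quad\sigma^2=\mathbb EY^2,\quad\varsigma=\frac\varrho\alpha,\quad\nu=\frac{p-1}{p_0-1}.$$
Then $\mathbb EY=0$, $|Y|\le\varsigma$ and
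$$\ell:=\log(1/\gamma)=\tfrac12\nu\theta\alpha\sigma^2.\tag{9}$$
Assume for now that $\varsigma\le1/2$.

*Step 1: the displacements.* Let $\zeta=Y+m$, where the constant $m$ solves
$$\gamma\,\mathbb E\big[(1-\xi)e^{-\theta\zeta}\big]=1.\tag{10}$$
Since $0\le e^z-1-z\le z^2$ for $|z|\le1$,
$$1\le\mathbb E[(1-\alpha Y)e^{-\theta Y}]\le1+\theta\alpha\sigma^2+2\theta^2\sigma^2\le1+2\theta\sigma^2.$$
Together with (9), this gives $|m|\le2\sigma^2\le\varsigma$. Thus $|\zeta|\le2\varsigma$, $m^2\le2\varsigma\sigma^2$ and $\mathbb E\zeta^2\le2\sigma^2$.

*Step 2: the profile.* Start a random walk $X_k$ at $x$, with independent increments $-\zeta_\omega$ and $\omega\sim\mu(1-\xi)$. Let $\tau$ be its first time in $[0,\infty)$. Define
$$b(x)=\mathbb E_x\big[\gamma^\tau e^{-\theta X_\tau}\mathbf 1\{\tau<\infty\}\big],\qquad b_0(x)=e^{-\theta|x|}.$$
For $x\ge0$ we have $b=b_0$. For $x<0$, the process $\gamma^ke^{\theta X_k}$ stopped at $\tau$ is a bounded martingale by (10), and it tends to zero on $\{\tau=\infty\}$. So $\mathbb E_x[\gamma^\tau e^{\theta X_\tau}\mathbf 1\{\tau<\infty\}]=b_0(x)$. As $X_\tau\in[0,2\varsigma]$,
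$$0\le b_0-b\le4\theta\varsigma\,b_0.\tag{11}$$
Define the linear operator $\mathcal Lf(x)=\gamma\,\mathbb E[(1+\xi\,\mathrm{sgn}\,x)f(x-\zeta)]$, with $\mathrm{sgn}\,0=1$. We have $\mathcal Lb\le\mathcal Kb$ everywhere, and $\mathcal Lb=b$ on $(-\infty,0)$ by the Markov property. Hypotheses 1 and 2 of Lemma 1 follow.

*Step 3: passing to the adjoint.* Let $w(x)=e^{-\alpha|x|}$, so that $w'=-\alpha\,\mathrm{sgn}\cdot w$ almost everywhere. The integral in hypothesis 3 is at least
$$I:=\int_{\mathbb R}w\,(\mathcal Lb-b)=\int_{\mathbb R}b\,D,\qquad D(y):=\gamma\,\mathbb E\big[w(y+\zeta)-Yw'(y+\zeta)\big]-w(y).$$
Using $\mathbb E\zeta=m$ and $\mathbb EY=0$, write
$$D=-(1-\gamma)w+\gamma mw'+\gamma\,\mathbb E\big[w(\cdot+\zeta)-w-\zeta w'\big]-\gamma\,\mathbb E\big[Y(w'(\cdot+\zeta)-w')\big].$$
The function $w'$ has total variation $4\alpha$. Hence $\|w'(\cdot+z)-w'\|_1\le4\alpha|z|$ and $\|w(\cdot+z)-w-zw'\|_1\le2\alpha z^2$. Also $\int b_0w=2$, $\int b_0|w'|=2\alpha$ and $b_0\le1$. Therefore
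$$\int b_0|D|\le2\ell+2\alpha|m|+2\alpha\,\mathbb E\zeta^2+4\alpha\,\mathbb E|Y\zeta|=O(\alpha\sigma^2).$$
By (11), $I=\int b_0D+O(\theta\alpha\varsigma\sigma^2)$.

*Step 4: the main term.* Let $\Phi(z)=\int b_0(y-z)w(y)\,dy$. Then $\Phi(0)=2$, $\Phi'(0)=0$ and $\Phi''(z)=-\int b_0'(y-z)w'(y)\,dy$. In particular, $\Phi''(0)=-2\theta\alpha$. Since $b_0'$ has total variation $4\theta$ and $|w'|\le\alpha$, the function $\Phi''$ is $4\theta\alpha$-Lipschitz. Taylor's formula gives
$$\mathbb E[\Phi(\zeta)-Y\Phi'(\zeta)]=2-\theta\alpha\,\mathbb E\zeta^2+2\theta\alpha\,\mathbb E[Y\zeta]+O(\theta\alpha\varsigma\sigma^2)=2+\theta\alpha\sigma^2(1+O(\varsigma)).$$
Now $\int b_0D=\gamma\,\mathbb E[\Phi(\zeta)-Y\Phi'(\zeta)]-2$, and $1-\gamma\le\ell\le\varsigma^2$. By (9), there is a universal $C_1\ge1$ with
$$I\ge\theta\alpha\sigma^2\,(1-\nu-C_1\varsigma).$$

*Step 5: choosing $p$.* If $p_0-1\le6C_1\varrho\,p_0$, then $(1-6C_1\varrho)p_0\le1\le p^\star$. Otherwise take $p=(1-3C_1\varrho)p_0$, so that $p-1>(p_0-1)/2$. Then
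$$\varsigma=\frac{\varrho p}{p-1}\le\frac{2\varrho p_0}{p_0-1}<\frac13,\qquad1-\nu=\frac{3C_1\varrho p_0}{p_0-1}>C_1\varsigma.$$
Thus $I>0$, and Lemma 1 gives $p^\star\ge p$. In both cases $C=6C_1$ suffices. ∎

### C.3 The Two-Action Chain

**Proof of Lemma 2.** Put $x=3d/\delta\le1/8$, so that $\lambda=1-x$. Let $N=1$ and $h(j)=\lambda^j$. Continuing from $j$ leads to $j-1$ on the event $E$ and to $j+1$ otherwise. From $0$ it always leads to $1$, and from $n$ to $n-1$.

*Step 1: a barrier for each position of the front.* For $1\le J\le n$, define
$$b_J(j)=\begin{cases}\lambda^{2J-j}(1-4x),&j\le J,\\ \lambda^j\big(1-4x(2/3)^{j-J}\big),&j\ge J.\end{cases}$$
The adversary can give either neighbor a probability $w\ge(1+\delta)/2$. For any such $w$,
$$\gamma^L\big(w/\lambda+(1-w)\lambda\big)\ge(1-d)(1+\delta x)=(1-d)(1+3d)\ge1+d.\tag{12}$$
For $j<J$, favoring the right neighbor gives $\mathcal Cb_J(j)\ge b_J(j)$. Also $h(j)\ge b_J(j)$.

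For $j\ge J$, each neighbor $j'$ satisfies $b_J(j')\ge\lambda^{j'}(1-6x(2/3)^{j-J})$. When $j'=J-1$, this uses $\lambda^2(1-4x)\ge1-6x$. Favoring the left neighbor and applying (12),
$$\frac{\mathcal Cb_J(j)}{\lambda^j}\ge(1+d)\big(1-6x(2/3)^{j-J}\big)\ge1+d-7x(2/3)^{j-J}.\tag{13}$$
The endpoints are covered by $w=1$. The first inequality in (13) and the comparison principle (5) show that
$$\phi^t(j)\ge1/3\ \text{ for all }j\ge J\quad\Longrightarrow\quad v^t\ge b_J.\tag{14}$$

*Step 2: the speed of the front.* The times $\tau_J$ satisfy $\tau_0=0$ and
$$21x(\tau_J-\tau_{J-1})=d\tau_{J-1}+\log2.$$
In particular, their increments increase. Let $J(u)=J$ for $u\in[\tau_{J-1},\tau_J)$. We show by induction that $v^t\ge b_{J(\eta t)}$ while $\eta t<\tau_n$.

Let $J=J(\eta t)$ and $j\ge J$. By (4), (13), the induction hypothesis and monotonicity of $J(\cdot)$,
$$\begin{aligned}\lambda^{-j}\log\frac{\phi^t(j)}{1-\phi^t(j)}&\ge\int_0^{\eta t}\big(d-7x(2/3)^{j-J(u)}\big)\,du\\&\ge d\tau_{J-1}-7x\sum_{i=1}^J(2/3)^{J-i}(\tau_i-\tau_{i-1})\\&\ge d\tau_{J-1}-21x(\tau_J-\tau_{J-1})=-\log2.\end{aligned}$$
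Hence $\phi^t(j)\ge1/3$, and (14) completes the induction. The stated bounds on $v^t$ follow from $1-4x\ge1/2$.

*Step 3: the exponent.* Given $T$, take the least $n$ with $\tau_n>\eta T$. Then $n\le\log T/\log(1+\delta/63)+O(1)$, where the last term does not depend on $T$, and $v^T(n)\ge\lambda^n/2$. Therefore
$$p^\star\ge\frac{\log(1+\delta/63)}{\log(1/\lambda)}\ge\frac{\delta/64}{8x/7}\ge\frac{\delta^2}{220d}.\qquad∎$$

## Appendix D. Convergence Exponent Analysis

**Proof of Theorem 1.** For $U\in\mathfrak U$, let $g_\omega=\max_{q\in U}q(\omega)$.

Suppose $\gamma\mathsf S\le1$. With $\mu$ proportional to $g$, Jensen's inequality gives $(q^\top f)^p\le\mathsf S\,\mu^\top f^p$. For every $p>1$, Proposition 2 applies with $a_1=\gamma^p\mathsf S<1$ and $a_2=\vartheta=0$. Hence $p^\star=1$.

Suppose $\gamma\mathsf S>1$, and choose $U$ with $\gamma\sum_\omega g_\omega>1$. In Lemma 1, take $b(x)=e^{-\theta x}\mathbf 1\{x\ge0\}$ and $\zeta_\omega=\omega W$ with $W>0$. On $[\omega W,(\omega+1)W)$ we have $\mathcal Kb(x)\ge\gamma g_\omega e^{-\theta(x-\omega W)}$. The integral in hypothesis 3 is thus at least
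$$\gamma(1-e^{-W})\sum_\omega g_\omega e^{-(1-\theta)\omega W}-1.$$
This is positive if we first take $W$ large and then take $\theta<1$ close to $1$. Hence $p^\star\ge1/\theta>1$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $p=2+14\mathsf H^2/(1-\gamma)$. Fix any $\mu\in U$. Given $f\ge0$, put $g=f^{p/2}$, and let $m$ and $\sigma^2$ be its mean and variance under $\mu$. For $q\in U$,
$$q-\mu=2\sqrt\mu\,(\sqrt q-\sqrt\mu)+(\sqrt q-\sqrt\mu)^2.$$
Taking the inner product with $g-m$ gives $q^\top g\le m+2\mathsf H\sigma+\mathsf H^2\|g\|_\infty$. By Jensen's inequality and Cauchy–Schwarz,
$$(q^\top f)^p\le(q^\top g)^2\le(1+5\mathsf H^2)\big(\mu^\top f^p+\mathsf H^2\|f\|_\infty^p\big).$$
Apply Proposition 2 with $\vartheta=1/2$. We have
$$\beta^p=\gamma^p(1+5\mathsf H^2)(1+2\mathsf H^2)\le e^{-p(1-\gamma)+7\mathsf H^2}\le e^{-p(1-\gamma)/2}.$$
So $1-\beta\ge(1-\gamma)/3$, and the claim follows because $2p=p_{\mathsf H}$.

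*Lower bound.* Take $q,q'$ in a common $U$, at squared Hellinger distance $H_0^2\le2$. It suffices to show $p^\star\ge H_0^2/(4400(1-\gamma))$. Since $p^\star\ge1$, we may assume $H_0^2\ge240(1-\gamma)$.

Let $L=\lceil3/H_0^2\rceil\le5/H_0^2$ and $E=\{q^{\otimes L}\ge q'^{\otimes L}\}$. Bounding the minimum of two probabilities by their geometric mean,
$$q^{\otimes L}(E^c)+q'^{\otimes L}(E)\le(1-H_0^2/2)^L\le e^{-3/2}<1/4.$$
Moreover, $d=1-\gamma^L\le5(1-\gamma)/H_0^2\le1/48$. Lemma 2 with $\delta=1/2$ gives $p^\star\ge1/(880d)$, as required. ∎

**Proof of Theorem 3.** The lower bound is Lemma 4, after taking the supremum over $U$ and $\xi$. Write $\ell=\log(1/\gamma)$.

*Upper bound.* Let $p>\bar p/(1-2\varrho)$ and $p'=p/(p-1)$. For $|z|\le\varrho$ we have $(1+z)^{p'-2}\le e^{2p'\varrho}$. Taylor's formula and $\mu^\top\xi=0$ give
$$\mu^\top(1+\xi)^{p'}\le1+\tfrac12p'(p'-1)e^{2p'\varrho}\chi^2.$$
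By Hölder's inequality and $(p-1)(p'-1)=1$, condition (3) holds with
$$a_1=\exp\big(-p\ell+\tfrac12p'e^{2p'\varrho}\chi^2\big),\qquad a_2=0.$$
The inequality $a_1<1$ is equivalent to $(p-1)e^{-2p'\varrho}>\bar p-1$. It holds because the left side is at least $p-1-2p\varrho$. Proposition 2 with $\vartheta=0$ gives $p^\star\le p$.

*Capacity bound.* Assume $\mathsf C<\infty$, and for each $U$ choose $\mu$ with $\max_{q\in U}\mathrm{KL}(q,\mu)\le\mathsf C$. Fix $c\in(0,1)$. For $f\ge0$ with $\|f\|_\infty=1$, the function $F=\log(f^p+c)$ takes values in an interval of length $\Lambda=\log(1+1/c)$. Hoeffding's lemma and the Donsker–Varadhan inequality $q^\top F\le\mathrm{KL}(q,\mu)+\log\mu^\top e^F$ give
$$(q^\top f)^p\le(q^\top e^{F/p})^p\le e^{q^\top F+\Lambda^2/(8p)}\le e^{\mathsf C+\Lambda^2/(8p)}(\mu^\top f^p+c).$$
By homogeneity this gives (3). Take $\vartheta=\sqrt c$ and $p=(\mathsf C+2\sqrt c)/\ell$. Then
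$$\beta^p=e^{-2\sqrt c+\Lambda^2/(8p)}(1+\sqrt c).$$
For $\gamma$ close enough to $1$, we have $p\ge1$ and $\beta<1$. Hence $\limsup_{\gamma\to1}\ell\,p^\star\le(\mathsf C+2\sqrt c)/(1-\sqrt c)$. Let $c\to0$, and use $1-\gamma\le\ell$. ∎

**Proof of Corollary 1.** The DS statement follows from Theorem 3 and Proposition 1. For $\mathrm{KL}_R$, the upper limit is at most $\mathsf C\le R$. The coins $(\frac{1\pm\delta}2,\frac{1\mp\delta}2)$ have KL divergence $\delta^2/2+O(\delta^4)$ from the fair coin. Choose $\delta$ so that this equals $R$, and apply Lemma 4 with $\xi=(\delta,-\delta)$ and $\varrho=\delta$. ∎

**Proof of Theorem 4.** Apply Lemma 2 with $L=1$, $d=1-\gamma$ and $n=\lfloor\delta/(12d)\rfloor\ge2$. There are $2(n+1)\le3n\le\delta/(4d)$ states, and half of them are decision states. Bernoulli's inequality gives $\lambda^{2n}\ge1/2$, so the gap at each decision state is at least $1/4$ while $\eta t<\tau_n$. Finally, $n\ge\delta/(18d)$ and $\log(1+\delta/63)\ge\delta/64$ give $(1+\delta/63)^n\ge\exp(\delta^2/(1152d))$. ∎

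## Appendix E. More Related Works

The closest work is that of Zhou et al. [1]. Under (1), they prove an $O(1/T)$ rate for the average value, started from the nominal stationary distribution of the optimal policy. They also show that $f$-divergence balls can violate (1). Theorem 1 shows that for KL and $\chi^2$ balls the dimension-free rate itself fails, measured at the worst initial state.

Li, Lan and Zhao [7] prove linear convergence of robust policy mirror descent with growing step sizes. Their constant-step results require either the Euclidean divergence or a relative strong convexity condition on the uncertainty set. Ganguly et al. [8] analyze a natural policy gradient method for robust constrained MDPs under (1). Kitamura et al. [12] examine when subgradient dominance, which underlies analyses of projected subgradient methods, holds in robust MDPs. Mandal et al. [13] avoid domination in $\chi^2$-robust Q-learning with linear features, a value-based method.

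Without uncertainty, Barua and Khodadadian [14] give a matching $\Omega(1/\varepsilon)$ iteration bound for constant-step natural policy gradient in finite-horizon MDPs. Li et al. [15] prove an exponential lower bound for softmax policy gradient without preconditioning, in ordinary MDPs where natural policy gradient is fast. The idea that an algorithm which never forgets can be slowed by its accumulated payoffs appears in Cai et al. [16], for last iterates in matrix games.

Several of our tools are classical. The majorization step is the Hardy–Littlewood–Pólya argument [17], and $\|\cdot\|_\star$ is a discrete Morrey-type norm. Lemma 3 combines the nonnegativity of the regret of exponential weights [18] with a harmonic-sum passage from window averages to single iterates, similar to [19]. Power-mean inequalities were used in [20] to analyze a controller that chooses between two samples. Comparison with a travelling subsolution is a standard method for parabolic equations.
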